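\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\RRA}{\operatorname{RRA}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Consumption and portfolio under an arbitrary subfiltration]{Infinite horizon consumption and portfolio problems for jump diffusions under an arbitrary subfiltration}
\author{Claude}
\date{Autonomous unpublished manuscript}


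\subjclass[2020]{Primary 93E20, 91G10; Secondary 60H10, 49J55, 49K45}

\keywords{Optimal consumption; Partial information; Infinite horizon; Jump diffusion; Maximum principle; Transversality; Relative risk aversion}

\begin{abstract}
We study optimal consumption and investment when the fractions of wealth consumed and invested are adapted to an arbitrary subfiltration, which need not reveal prices or wealth. We consider jump diffusion markets with bounded coefficients, nonnegative interest rate, and uniformly nondegenerate volatility or compact portfolio constraints. Discounting is at least exponential, and relative risk aversion is bounded and bounded away from zero. We prove that a utility function admits an optimal control in every such problem if and only if its relative risk aversion is everywhere at least one. In that case the maximum principle, with a transversality condition and an entropy bound on the adjoint, is necessary and sufficient at every positive discount rate. The existence theorem extends to unbounded coefficients under no-arbitrage and finiteness conditions.
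\end{abstract}

\maketitle

\section{Introduction}

This paper is about maximizing the expected utility of consumption
\[
J(u)=E\left[\int_0^\infty f(t,c(t)X(t),\omega)\,dt\right].
\]
The wealth $X(t)$ is a jump diffusion with random coefficients. The control $u=(\pi,c)$ consists of the fractions of wealth held in the risky assets and the rate of consumption relative to wealth. It must be predictable with respect to a given subfiltration $\cE_t$, on which we impose no structure. The investor may see prices with a delay, or see only an outside signal, or see nothing at all.

Haadem, {\O}ksendal and Proske \cite{HOP} proposed to treat such problems by an infinite horizon maximum principle. Their sufficient principle requires a concave Hamiltonian and a limit inequality for the adjoint process. Their necessary principle assumes that an adjoint process satisfying this inequality exists. Halkin \cite{Hal} showed that conditions at infinity cannot be taken for granted. Among the examples of \cite{HOP}, the one with partial information has logarithmic utility and no portfolio, and the one with a portfolio and power utility has full information. This leaves open whether the partial information problem has a solution, and whether the maximum principle identifies it.

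With full information, existence and optimality are settled by convex duality; see \cite{KS}, and \cite{Mos,Mon} for consumption on an infinite horizon. When the investor observes the prices, filtering leads back to that case \cite{La,CW}. Convexity is also retained when the information constraint is put on numbers of shares, as in \cite{CKT}. It is lost in the present problem, because pooling two strategies means averaging their fractions with weights given by two unobserved wealth processes. For general subfiltrations, optimality conditions on a finite horizon are given in \cite{BO,DO}. The closest work we know is that of Covello and Santacroce \cite{CS}. They treat power utility of terminal wealth in continuous markets, under structural assumptions which reduce the problem to one in the observed filtration. Deterministic strategies are studied in \cite{ChS}. We refer to \cite{OS} for control of jump diffusions and to \cite{JS} for stochastic calculus.

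We show that the answer depends on whether the relative risk aversion $\RRA(x)=-xU''(x)/U'(x)$ of the utility function $U$ is at least one. Call a problem \emph{regular} if it satisfies the market, discount and utility conditions listed in the abstract; they are stated precisely as (B1)--(B2) in Section 4.
\begin{enumerate}
\item If $\RRA\ge1$, every regular problem has an optimal control, whatever the subfiltration. More generally, this holds for unbounded coefficients and random utilities, provided that there is no unbounded profit with bounded risk and the partial and full information values are finite (Theorem \ref{thm:ex}).
\item If $\RRA\ge1$, a control in a regular problem is optimal if and only if it satisfies the conditional maximum principle, with an adjoint that obeys an entropy bound and vanishes at infinity (Theorems \ref{thm:suff} and \ref{thm:nec}). The existence of the adjoint and its transversality are conclusions, and the discount rate may be arbitrarily small.
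\item If $\RRA<1$ at even one point, there is a regular problem with finite value and no optimal control, in which a nonoptimal control satisfies the maximum principle (Theorem \ref{thm:counter}). It has one stock, unit volatility, bounded drift and no constraints. This applies to $U(x)=x^\gamma/\gamma$ for every $0<\gamma<1$.
\end{enumerate}

The positive results rest on the concavity of logarithmic wealth in the fractions. This is a familiar fact in growth optimal investment, and it is used for negative powers and constant bets in \cite{BRB}. We compare the problem with a logarithmic one with a random clock, whose full information theory is in \cite{GK,Ka}. The entropy bound comes from a first order condition, in the manner of \cite{Cs}. The counterexample uses Tsirelson's obstruction \cite{Ts} in its discrete form \cite{Yor}; see \cite{WZ,CR} for its appearance in other control problems.

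Section 3 contains the existence theorem and Section 4 the sufficient maximum principle. Section 5 gives two examples and the characterization of the threshold. In Section 6 we prove the necessary maximum principle and a duality formula.

\section{Preliminaries}

Let $B$ be an $n$-dimensional Brownian motion and $N$ an independent Poisson random measure with compensator $dt\,\nu(dz)$. Put $\tilde N=N-dt\,\nu(dz)$. Let $\{\cF_t\}$ be the usual augmentation of the filtration generated by $B$, $N$ and an initial $\sigma$-field independent of them. Let
\[
\cE_t\subset\cF_t
\]
be any subfiltration satisfying the usual conditions. ``Predictable'' refers to $\{\cF_t\}$ unless we write ``$\cE$-predictable''. ``A.e.'' refers to $dt\,dP$ or $dt\,\nu(dz)\,dP$, and $K$ is a constant which may change from line to line.

Let $\M$ be the probability measure $e^{-t}dt\,dP$. We write $\overline Z$ for the $\cE$-predictable projection of a process $Z$. It is the conditional expectation of $Z$ under $\M$ given the $\cE$-predictable $\sigma$-field, and
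\[
\overline Z(t)=E[Z(t)\mid\cE_t]\quad\text{for a.e. }t.
\]

The market has a bank account with interest rate $r(t)$ and $d$ risky assets with excess returns
\[
dR(t)=\mu(t)dt+\sigma(t)dB(t)+\int\theta(t,z)\tilde N(dt,dz).
\]
The coefficients are predictable, and $|r|+|\mu|+|\sigma|^2+\int|\theta|^2\wedge|\theta|\,d\nu$ is a.s. locally integrable in time. The constraint set $\Pi$ is either $\R^d$ or a compact convex set containing $0$.

A \emph{portfolio} is a predictable, $\Pi$-valued, $R$-integrable process $\pi$ with $1+\pi^T\theta>0$ a.e. A \emph{consumption rate} is a predictable process $c>0$ which is a.s. locally integrable. Let $\cA_\cF$ be the set of all pairs $u=(\pi,c)$, and $\cA_\cE$ the set of $\cE$-predictable pairs. Both sets are convex. They are stable under pasting two controls along a predictable set, respectively an $\cE$-predictable set. Wealth evolves by
\[
dX(t)=X(t-)\big[(r(t)-c(t))dt+\pi(t)^TdR(t)\big],\qquad X(0)=x>0.
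\]
Let $W^\pi$ solve $dW^\pi=W^\pi_-\pi^TdR$ with $W^\pi(0)=1$. The consumption $C^u=cX$ is then
\begin{equation}\label{eq:C}
C^u(t)=xe^{\int_0^tr\,ds}\,m^c(t)\,W^\pi(t),\qquad m^c(t)=c(t)e^{-\int_0^tc\,ds},
\end{equation}
and $\int_0^\infty m^c\,dt\le1$.

Let $f(t,x,\omega)$ be predictable in $(t,\omega)$, and continuous and strictly increasing in $x>0$. We put $J(u)=E\int_0^\infty f(t,C^u(t))dt$, with $J(u)=-\infty$ if the negative part is not integrable. The values with partial and full information are
\[
V_\cE(x)=\sup_{u\in\cA_\cE}J(u),\qquad V_\cF(x)=\sup_{u\in\cA_\cF}J(u).
\]
A control $\hat u\in\cA_\cE$ is \emph{optimal} if $J(\hat u)=V_\cE(x)$.

We record two descriptions of $\log W^\pi$. Put $\ell^\pi=\log(1+\pi^T\theta)$, $\tau(y)=\max(-2,\min(y,2))$ and
\[
g(\pi)=\pi^T\mu-\tfrac12|\sigma^T\pi|^2+\int\big(\tau(\ell^\pi)-\pi^T\theta\big)d\nu .
\]
By \cite[Theorem III.6.30]{JS} and a change of truncation function, a predictable $\pi$ with $1+\pi^T\theta>0$ is $R$-integrable if and only if
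\begin{equation}\label{eq:int}
\int_0^T\Big(|g(\pi)|+|\sigma^T\pi|^2+\int(\ell^\pi)^2\wedge1\,d\nu\Big)dt<\infty\quad\text{a.s. for all }T.
\end{equation}
In that case It\^o's formula gives
\begin{equation}\label{eq:logW}
\begin{split}
\log W^\pi(t)&=\int_0^tg(\pi)ds+M^\pi(t),\\
M^\pi(t)&=\int_0^t\pi^T\sigma\,dB+\int_0^t\!\!\int\tau(\ell^\pi)\,d\tilde N+\int_0^t\!\!\int\big(\ell^\pi-\tau(\ell^\pi)\big)dN.
\end{split}
\end{equation}

On the other hand, the Dol\'eans-Dade formula reads
\[
\log W^\pi(t)=\int_0^t\pi^TdR-\frac12\int_0^t|\sigma^T\pi|^2ds+\int_0^t\!\!\int(\ell^\pi-\pi^T\theta)\,dN.
\]
Together with \eqref{eq:C}, it shows that \emph{$u\mapsto\log C^u$ is concave}. The gain at a midpoint is explicit. Put $\lambda(s)=\log\cosh(s/2)$ and
\[
h^{\pi,\pi'}(t)=\frac18\int_0^t|\sigma^T(\pi-\pi')|^2ds+\int_0^t\!\!\int\lambda(\ell^\pi-\ell^{\pi'})\,dN.
\]
Since $\log\frac{a+b}2=\frac12\log(ab)+\lambda(\log a-\log b)$, we have
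\begin{align}
\log W^{(\pi+\pi')/2}&=\tfrac12(\log W^\pi+\log W^{\pi'})+h^{\pi,\pi'},\label{eq:midW}\\
\log C^{(u+u')/2}&=\tfrac12(\log C^u+\log C^{u'})+\Delta^{u,u'},\label{eq:mid}
\end{align}
where $\Delta^{u,u'}=\lambda(\log c-\log c')+h^{\pi,\pi'}\ge0$.

\section{Existence and Uniqueness}

In this section we assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] For each $T$, the variables $W^\pi(T)$, where $\pi$ ranges over all portfolios, are bounded in probability.
\item[\textbf{(A2)}] The function $y\mapsto\varphi(t,y):=f(t,e^y)$ is concave.
\item[\textbf{(A3)}] $V_\cE(x)>-\infty$ and $V_\cF(x)<\infty$ for all $x>0$.
\end{enumerate}
Condition (A1) is the condition of no unbounded profit with bounded risk of \cite{KK}. For smooth $f$, (A2) says that the relative risk aversion is at least one.

\begin{theorem}[Existence and uniqueness]\label{thm:ex}
Under (A1)--(A3) there is an optimal control in $\cA_\cE$. Any two optimal controls have the same $c$, $\sigma^T\pi$ and $\pi^T\theta$ a.e. In particular, the optimal control is unique if $\sigma\sigma^T$ is invertible. The optimal wealth is unique if $\Pi=\R^d$.
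\end{theorem}

We need two lemmas.

\begin{lemma}\label{lem:major}
For any sequence of portfolios $\pi^n$ and any $T$,
\[
\int_0^T\sup_ng(\pi^n)^+dt<\infty\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
For $\xi>-1$, consider $\tau(\log(1+\xi/2))-\frac12\tau(\log(1+\xi))$. It equals $\lambda(\log(1+\xi))$ if $|\log(1+\xi)|\le2$. Otherwise it is at least $\min(1-\log2,\log\cosh1)$. Hence it dominates a positive multiple of $\xi^2\wedge1$.

Given a portfolio $\pi$, let $L$ be the sum of the first two terms of $M^{\pi/2}$. The third term is nonnegative, because $\ell^{\pi/2}>-\log2$. The bound just proved gives $g(\pi/2)-\frac12g(\pi)\ge\kappa\,d\langle L\rangle/dt$ for a universal $\kappa>0$. Therefore
\[
\log W^{\pi/2}(T)\ge\frac12\int_0^Tg(\pi)dt+L(T)+\kappa\langle L\rangle(T).
\]
The jumps of $L$ are bounded by $2$. So $\exp(-s(L+\kappa\langle L\rangle))$ is a supermartingale for $s=\min(\kappa,\frac12)$, and $L(T)+\kappa\langle L\rangle(T)$ is bounded below in probability, uniformly in $\pi$. By (A1), $\int_0^Tg(\pi)dt$ is bounded above in probability, uniformly in $\pi$. Apply this to the portfolio which at each $(t,\omega)$ maximizes $g$ among $0,\pi^1,\dots,\pi^n$, and let $n\to\infty$.
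\end{proof}

The next proof adapts an argument of \cite{KS}.

\begin{lemma}\label{lem:ui}
The processes $e^tf^+(t,C^u(t))$, $u\in\cA_\cF$, are uniformly integrable under $\M$.
\end{lemma}

\begin{proof}
Choose a control with $J>-\infty$ at initial wealth $x/4$, and let $C^0$ be its consumption from initial wealth $x/2$. By (A3), $f(t,C^0)$ and $f(t,C^0/2)$ are $dt\,dP$-integrable. By (A2), the integrable process $\beta=(f(t,C^0)-f(t,C^0/2))/\log2$ bounds the slope of $\varphi(t,\cdot)$ to the right of $\log C^0$.

Let $u^1,\dots,u^n\in\cA_\cF$. The plan $C=C^0+\frac1{2n}\sum_iC^{u^i}$ is attainable in $\cA_\cF$ from $x$: average the controls with weights proportional to the corresponding shares of wealth. Since $C\ge C^0$ and $C^{u^i}\le2nC$,
\[
\max_if^+(t,C^{u^i})\le f(t,C)+\beta\log(2n)+f^-(t,C^0).
\]
Thus $E\int_0^\infty\max_if^+(t,C^{u^i})dt\le K(1+\log n)$. In particular the family is bounded in $L^1(\M)$. If it were not uniformly integrable, there would be $\alpha>0$ and a sequence of its members with integrals at least $\alpha$ over pairwise disjoint sets. This would give $n\alpha\le K(1+\log n)$ for all $n$.
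\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
By (A2) and the concavity of $\log C^u$, the functional $J$ is concave. Let $u^n=(\pi^n,c^n)\in\cA_\cE$ be a maximizing sequence with $J(u^n)$ finite. If $\Pi$ is compact, Mazur's lemma in $L^2(\M)$ lets us pass to convex combinations such that $\pi^n$ converges a.e. Put $y^n=\log C^{u^n}$ and $\ell^n=\ell^{\pi^n}$.

\emph{Step 1: the Cauchy property.} Write $y^{nm}=\frac12(y^n+y^m)$ and $\Delta^{nm}=\Delta^{u^n,u^m}$. By \eqref{eq:mid} and (A2),
\begin{equation}\label{eq:gap}
E\int_0^\infty\big[\varphi(t,y^{nm}+\Delta^{nm})-\varphi(t,y^{nm})\big]dt\le V_\cE(x)-\frac{J(u^n)+J(u^m)}2 .
\end{equation}
The right side tends to zero. The integrand is nonnegative, and on $\{y^{nm}\le a,\ \Delta^{nm}\ge\epsilon\}$ it is at least $\varphi(t,a+\epsilon)-\varphi(t,a)>0$. By \eqref{eq:C} and (A1), the $y^n$ are bounded above in $\M$-measure. Hence $\Delta^{nm}\to0$ in $\M$-measure.

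It follows that $\log c^n$ is Cauchy in measure. Since $h^{\pi^n,\pi^m}$ is increasing, it also follows that $h^{\pi^n,\pi^m}(T)\to0$ in probability for each $T$. By Lenglart's inequality, increasing processes with jumps bounded by one tend to zero in probability at time $T$ if and only if their compensators do. So
\begin{equation}\label{eq:cauchy}
\int_0^T\Big(|\sigma^T(\pi^n-\pi^m)|^2+\int(\ell^n-\ell^m)^2\wedge1\,d\nu\Big)dt\to0
\end{equation}
in probability. Passing to a subsequence, we may assume that $\log c^n$, $\sigma^T\pi^n$ and $\ell^n$ converge a.e. to finite limits. Let $\hat c=\lim c^n>0$.

\emph{Step 2: an $\cE$-predictable limit portfolio.} For compact $\Pi$ we already have one. Let $\Pi=\R^d$, and put
\[
\Sigma_0=\sigma\sigma^T+\int\frac{\theta\theta^T}{1+|\theta|^2}\,d\nu,\qquad\Sigma=\frac{\Sigma_0}{1+\operatorname{tr}\Sigma_0}.
\]
Let $Q$ be the orthogonal projection onto the range of $\overline\Sigma$. It is $\cE$-predictable.

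The process $v=\pi^n-Q\pi^n$ is $\cE$-predictable and $v^T\overline\Sigma v=0$. Hence $v^T\Sigma v=0$, that is, $\sigma^Tv=0$ and $v^T\theta=0$ a.e. Then also $v^T\mu=0$ a.e., for otherwise the multiples of $\sgn(v^T\mu)v/(1+|v|)$ would violate (A1). So we may replace $\pi^n$ by $Q\pi^n$ without changing the wealth.

For fixed $(t,\omega)$, the vectors $a$ for which $a^T\pi^n(t,\omega)$ converges form a linear subspace $\mathcal L(t,\omega)$. By Step 1 it contains the columns of $\sigma$ and $\nu$-almost every $\theta(t,z)$. Hence it contains the columns of $\Sigma$. Now take a regular conditional distribution of $\Sigma$ under $\M$, given the $\cE$-predictable $\sigma$-field. The sequence $(\pi^n)$ is measurable for this $\sigma$-field. So for a.e. $(t,\omega)$ the conditional distribution is carried by matrices with columns in $\mathcal L(t,\omega)$, and its mean $\overline\Sigma$ has the same property. Thus $\overline\Sigma\pi^n$ converges a.e., and so does $\pi^n=Q\pi^n$.

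In both cases $\pi^n\to\hat\pi$ a.e., where $\hat\pi$ is $\cE$-predictable and $\Pi$-valued. Moreover $1+\hat\pi^T\theta>0$ a.e., since $\lim\ell^n$ is finite.

\emph{Step 3: admissibility and optimality.} By \eqref{eq:cauchy} and Fatou's lemma, the last two terms in \eqref{eq:int} are locally integrable for $\hat\pi$, and \eqref{eq:cauchy} holds with $\hat\pi$ in place of $\pi^m$. So $M^{\hat\pi}$ is defined, and the first two terms of $M^{\pi^n}$ converge to those of $M^{\hat\pi}$, locally uniformly in probability. The third term converges too. Indeed, $\ell^n\to\ell^{\hat\pi}$ in probability uniformly over the atoms of $N$ up to time $T$, and only finitely many of these atoms have $|\ell^{\hat\pi}|>1$. We pass to a subsequence along which the convergence is almost sure.

Dominated convergence in $z$ gives $g(\pi^n)\to g(\hat\pi)$ a.e. By Lemma \ref{lem:major} and Fatou's lemma, a.e.,
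\[
\limsup_ny^n(t)\le\hat y(t):=\log(x\hat c(t))+\int_0^t\big(r-\hat c+g(\hat\pi)\big)ds+M^{\hat\pi}(t)\in[-\infty,\infty).
\]
By Lemma \ref{lem:ui} and the convergence of $J(u^n)$, the integrals of $\varphi^-(t,y^n)$ are bounded. Hence $\varphi^-(t,\hat y)$ is integrable. A concave, strictly increasing function tends to $-\infty$ at $-\infty$, so $\hat y>-\infty$ a.e. This forces $\hat c$ and $g(\hat\pi)^-$ to be locally integrable. By \eqref{eq:int} and \eqref{eq:logW}, $\hat u=(\hat\pi,\hat c)$ belongs to $\cA_\cE$ and $\hat y=\log C^{\hat u}$.

By (A3), $\varphi(t,\hat y)$ is integrable. The processes $(\varphi(t,y^n)-\varphi(t,\hat y))^+$ tend to zero a.e., and by Lemma \ref{lem:ui} also in $L^1(dt\,dP)$. Thus $J(\hat u)\ge V_\cE(x)$.

\emph{Step 4: uniqueness.} For two optimal controls, \eqref{eq:gap} gives $\Delta^{u,u'}=0$ a.e. This is the first assertion on uniqueness. If $\Pi=\R^d$, then also $(\pi-\pi')^T\mu=0$, as in Step 2, so the wealth processes agree.
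\end{proof}

\section{Sufficient Maximum Principle}

We call the problem \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[\textbf{(B1)}] The coefficients $r,\mu,\sigma,\theta$ and $\int|\theta|^2d\nu$ are bounded, and $r\ge0$. If $\Pi=\R^d$, then $\sigma\sigma^T$ is uniformly positive definite.
\item[\textbf{(B2)}] $f(t,x)=D(t)U(x)$, where $D$ is predictable and $0<D(t)\le e^{-\rho t}$ for a constant $\rho>0$. The function $U$ is $C^2$, $U'>0$, and $0<\inf\RRA\le\sup\RRA<\infty$.
\end{enumerate}
Regularity puts no condition on $\cE_t$. Put $\psi(y)=U(e^y)$, and fix $b>0$ with $|1-\RRA|\le b$. Then
\begin{equation}\label{eq:psi}
\psi''(y)=(1-\RRA(e^y))\,\psi'(y),\qquad\psi'(y+h)\le e^{b|h|}\psi'(y).
\end{equation}

Let $\cY$ be the set of predictable processes $Y>0$ which satisfy the entropy bound
\begin{equation}\label{eq:entropy}
E\int_0^\infty Y(t)\big(1+t+\log^+Y(t)\big)dt<\infty .
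\end{equation}
We identify processes which agree a.e., and write $E_Y[Z]=E\int_0^\infty Y(t)Z(t)dt$. For $Y\in\cY$, put $p(t)=E[\int_t^\infty Y(s)ds\mid\cF_t]$. By martingale representation there are predictable $q$ and $k$ with
\begin{equation}\label{eq:adj}
dp(t)=-Y(t)dt+q(t)^TdB(t)+\int k(t,z)\tilde N(dt,dz),\qquad\lim_{T\to\infty}E|p(T)|=0.
\end{equation}
This is the only solution of \eqref{eq:adj} whose martingale part is a true martingale. Since $p$ is a strictly positive supermartingale, $p(t-)>0$ and $p(t-)+k>0$ a.e. In integrands with respect to $dt$ we write $p$ for $p(t-)$. Define
\begin{align*}
F(c)&=Y\log c-pc,\\
G(\pi)&=\pi^T\Big(p\mu+\sigma q+\int\theta k\,d\nu\Big)-\frac p2|\sigma^T\pi|^2-\int(p+k)(\pi^T\theta-\ell^\pi)\,d\nu .
\end{align*}
The first integral in $G$ converges by (B1), because $\int k^2\wedge|k|\,d\nu<\infty$ a.e. The second has a nonnegative integrand. So $G$ is concave, with values in $[-\infty,\infty)$.

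\begin{definition}\label{def:ext}
A control $\hat u=(\hat\pi,\hat c)\in\cA_\cE$, with consumption $\hat C$, is an \emph{extremal} if the process $Y=DU'(\hat C)\hat C$ belongs to $\cY$ and, with $(p,q,k)$ from \eqref{eq:adj}, a.e.,
\begin{align}
\hat c(t)&=\frac{E[Y(t)\mid\cE_t]}{E[p(t)\mid\cE_t]},\label{eq:maxc}\\
E[G(\hat\pi)(t)\mid\cE_t]&\ge E[G(\pi)(t)\mid\cE_t]\quad\text{for each $\cE$-predictable portfolio }\pi.\label{eq:maxpi}
\end{align}
\end{definition}

Lemma \ref{lem:id} below shows that these conditional expectations are defined.

\begin{theorem}[Sufficient maximum principle]\label{thm:suff}
In a regular problem with $\RRA\ge1$, every extremal is optimal.
\end{theorem}

\begin{remark}
Take $\log X$ as the state variable. The Hamiltonian of \cite{HOP} then becomes
\[
H=D\,U(ce^{\log X})+p(r-c)+G(\pi).
\]
Its derivative in the state is $Y$, so \eqref{eq:adj} is the adjoint equation. Conditions \eqref{eq:maxc} and \eqref{eq:maxpi} are the maximum conditions for $E[H\mid\cE_t]$ in $c$ and in $\pi$. The adjoint for the wealth itself is $p/\hat X$. Thus the limit in \eqref{eq:adj} says that the expected shadow value of wealth tends to zero.
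\end{remark}

Put $c_0=\rho/(4b)$ and $u^0=(0,c_0)$. A portfolio is \emph{simple} if it is bounded, it vanishes after a deterministic time, and $1+\pi^T\theta$ is bounded away from zero. A control is \emph{simple} if its portfolio is simple, $c$ and $1/c$ are bounded, and $c=c_0$ after a deterministic time.

\begin{lemma}\label{lem:mom}
Consider a regular problem and let $Y\in\cY$. Then
\[
\sup_\pi E_Y[\log^+W^\pi]<\infty,\qquad\sup_cE_Y[\log^+m^c]<\infty .
\]
For simple controls, $E_Y[|\log W^\pi|]$, $E_Y[|\log C^u|]$ and $E\int_0^\infty DU^-(C^u)dt$ are finite. If $\RRA\ge1$, then (A1)--(A3) hold.
\end{lemma}

\begin{proof}
Let $0<s\le\frac12$. For bounded $\pi$, It\^o's formula and $(1+\xi)^s\le1+s\xi$ show that the drift of $(W^\pi)^s$ is at most $(W^\pi)^s$ times
\[
s\big(\pi^T\mu-\tfrac14|\sigma^T\pi|^2\big)\le Ks.
\]
Hence $E[W^\pi(t)^s]\le e^{Kst}$. This extends to all portfolios by applying Fatou's lemma to $\pi\mathbf 1_{\{|\pi|\le n\}}$, and (A1) follows. For a simple portfolio, every exponential moment of $|\log W^\pi(t)|$ is bounded in $t$.

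For $Z\ge0$ and $s>0$, Young's inequality gives
\[
sYZ\le Y\log^+(e^{\rho t}Y)+e^{-\rho t}e^{sZ}.
\]
The assertions about $E_Y$ follow from this and \eqref{eq:entropy}. Take $s$ small for $\log^+W^\pi$, and use $s=1$ and $\int_0^\infty m^cdt\le1$ for $\log^+m^c$.

By \eqref{eq:psi}, $\psi^-(y)\le Ke^{by^-}$. For a simple control, $(\log C^u)^-\le K+c_0t+|\log W^\pi|$, since $r\ge0$. As $bc_0<\rho$, the process $DU^-(C^u)$ is integrable.

Finally let $\RRA\ge1$. Then $\psi$ is concave, so $DU^+(C^u)\le Ke^{-\rho t}(1+\log^+C^u)$. The bounds above, with $Y=e^{-\rho t}$, give $V_\cF(x)<\infty$.
\end{proof}

The next lemma is an integration by parts over the whole time axis. It holds for every control, with no integrability condition on the control and no boundary term at infinity.

\begin{lemma}\label{lem:id}
Consider a regular problem, and let $Y\in\cY$ and $u=(\pi,c)\in\cA_\cF$. Then $F(c)^+$ and $G(\pi)^+$ are $dt\,dP$-integrable, and
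\begin{equation}\label{eq:id}
E_Y[\log C^u]=E_Y\Big[\log x+\int_0^\cdot r\,ds\Big]+E\int_0^\infty\big(F(c)+G(\pi)\big)dt
\end{equation}
in $[-\infty,\infty)$.
\end{lemma}

\begin{proof}
For an adapted increasing process $A$ starting at zero, Fubini's theorem and optional projection give $E_Y[A]=E\int_0^\infty p(t)\,dA(t)$. So for predictable $\alpha,\beta\ge0$,
\begin{equation}\label{eq:proj}
E_Y\Big[\int_0^\cdot\alpha\,ds+\int_0^\cdot\!\!\int\beta\,dN\Big]=E\int_0^\infty\Big(p\alpha+\int(p+k)\beta\,d\nu\Big)dt .
\end{equation}
In particular $E\int_0^\infty p\,dt=E_Y[t]<\infty$.

\emph{Step 1: consumption.} If $E\int_0^\infty pc\,dt<\infty$, then \eqref{eq:proj} gives
\begin{equation}\label{eq:idc}
E_Y[\log m^c]=E\int_0^\infty F(c)dt.
\end{equation}
For arbitrary $c$, apply this to the rate which equals $c$ on $\{F(c)>0,\ c\le n\}$ and $1$ elsewhere. Since $F(1)=-p$, Lemma \ref{lem:mom} and monotone convergence show that $F(c)^+$ is integrable. If $E\int_0^\infty pc\,dt=\infty$, the identities
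\[
\log m^c=\log m^{c/2}+\log2-\frac12\int_0^\cdot c\,ds,\qquad F(c)=F(c/2)+Y\log2-\frac12pc
\]
show that both sides of \eqref{eq:idc} equal $-\infty$. So \eqref{eq:idc} always holds.

\emph{Step 2: portfolios of finite energy.} Put
\[
e(\pi)=\frac p8|\sigma^T\pi|^2+\int(p+k)\lambda(\ell^\pi)d\nu .
\]
By \eqref{eq:midW}, the definition of $G$, and \eqref{eq:proj},
\begin{equation}\label{eq:half}
\begin{gathered}
\log W^\pi=2\log W^{\pi/2}-2h^{\pi,0},\qquad G(\pi)=2G(\pi/2)-2e(\pi),\\
E_Y[h^{\pi,0}]=E\int_0^\infty e(\pi)dt.
\end{gathered}
\end{equation}
We call the last quantity the energy of $\pi$. Suppose that it is finite. By \eqref{eq:logW},
\begin{equation}\label{eq:dec}
\log W^\pi=\int_0^\cdot\frac{G(\pi)}p\,ds+Z_1+Z_2,
\end{equation}
where
\begin{align*}
Z_1&=\int_0^\cdot\pi^T\sigma\Big(dB-\frac qp\,ds\Big)+\int_0^\cdot\!\!\int\tau(\ell^\pi)\Big(d\tilde N-\frac kp\,d\nu\,ds\Big),\\
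Z_2&=\int_0^\cdot\!\!\int\big(\ell^\pi-\tau(\ell^\pi)\big)\Big(dN-\frac{p+k}p\,d\nu\,ds\Big).
\end{align*}
We claim that $Z_1$ and $Z_2$ are $E_Y$-integrable with $E_Y[Z_i]=0$. Note that $\tau(y)^2+|y-\tau(y)|\le K\lambda(y)$. So the claim for $Z_2$ follows from \eqref{eq:proj}. The same formula shows that the quadratic variation $[Z_1]$ is $E_Y$-integrable.

Let $Z$ be either $Z_1$ or $Z_1^2-[Z_1]=2\int_0^\cdot Z_1(s-)dZ_1(s)$. Both are locally bounded, and the product rule shows that $pZ+\int_0^\cdot YZ\,ds$ is a local martingale. Hence there are bounded stopping times $S_n\uparrow\infty$ such that, in both cases,
\[
E_Y[Z(\cdot\wedge S_n)]=E\Big[p(S_n)Z(S_n)+\int_0^{S_n}YZ\,ds\Big]=0.
\]
Thus the processes $Z_1(\cdot\wedge S_n)$ have zero integral and are bounded in $L^2$ for the finite measure $Y\,dt\,dP$. They converge pointwise to $Z_1$, and the claim follows.

\emph{Step 3: all portfolios.} Simple portfolios have finite energy, by \eqref{eq:half} and Lemma \ref{lem:mom}. Given any $\pi$, apply \eqref{eq:dec} and \eqref{eq:proj} to the simple portfolio
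\[
\pi^n=\tfrac12\pi\,\mathbf 1_{\{G(\pi/2)>0,\ |\pi|\le n,\ t\le n\}}.
\]
Here $G(\pi^n)\ge0$, and we obtain $E\int_0^\infty G(\pi^n)dt=E_Y[\log W^{\pi^n}]\le K$. So $G(\pi/2)^+$ is integrable, and by \eqref{eq:half} so is $G(\pi)^+$.

If $\pi$ has finite energy, \eqref{eq:dec} and \eqref{eq:proj} now give
\[
E_Y[\log W^\pi]=E\int_0^\infty G(\pi)dt.
\]
If the energy is infinite, both sides equal $-\infty$ by \eqref{eq:half}. Adding \eqref{eq:idc} and using \eqref{eq:C} proves \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Let $\hat u$ be an extremal and $\hat y=\log\hat C$, so that $Y=D\psi'(\hat y)$. For $\cE$-predictable $c$ we have $\overline{F(c)}=\overline Y\log c-\overline p\,c$, which is largest at \eqref{eq:maxc}. By \eqref{eq:maxpi} and Lemma \ref{lem:id},
\begin{equation}\label{eq:logopt}
E_Y[\log C^u]\le E_Y[\hat y]\qquad\text{for all }u\in\cA_\cE .
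\end{equation}
Taking $u=u^0$ and using Lemma \ref{lem:mom}, we get $E_Y[|\hat y|]<\infty$. By concavity, $\psi(\hat y)\ge\psi(0)+\psi'(\hat y)\hat y$, so $J(\hat u)$ is finite. Concavity and \eqref{eq:logopt} then give
\[
J(u)-J(\hat u)\le E_Y[\log C^u-\hat y]\le0\qquad\text{for all }u\in\cA_\cE.\qedhere
\]
\end{proof}

\section{Examples}

\begin{example}[A hidden discount rate]
Assume (B1). Let $U=\log$ and $D(t)=e^{-\delta t}$, where $\delta$ is a bounded $\cF_0$-measurable variable with $\delta\ge\rho>0$. Then $Y=D$ for every control, so $p(t)=e^{-\delta t}/\delta$ and $q=k=0$. By Lemma \ref{lem:id}, the optimal consumption rate is
\[
\hat c(t)=\frac{E[e^{-\delta t}\mid\cE_t]}{E[\delta^{-1}e^{-\delta t}\mid\cE_t]},
\]
whichever portfolio is used. With no information, it starts at the harmonic mean of $\delta$ and tends to the essential infimum of $\delta$.

This corrects the rate $E[\delta\mid\cE_t]$ in Example 5.3 of the arXiv version of \cite{HOP}, where the conditional expectation of a quotient appears in place of the quotient of conditional expectations. The two rates agree when $\delta$ is observed.
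\end{example}

\begin{example}[Observing only the changes of trend]\label{ex:trend}
Let $U$ be as in (B2), with $\RRA(x_*)<1$ for some $x_*>0$. Fix any $\rho>0$, and take
\[
d=n=1,\quad\sigma=1,\quad\theta=0,\quad\Pi=\R,\quad r=\rho,\quad D(t)=e^{-\rho t},\quad x=x_*/\rho .
\]
Let $s_0,s_1,\dots$ be independent, fair, $\cF_0$-measurable signs, and let $I_i=(2^{-i-1},2^{-i}]$. For a constant $\alpha>0$, put
\[
\mu(t)=\alpha s_i\quad\text{on }I_i,\qquad\mu(t)=0\quad\text{for }t>1.
\]
At the start of $I_i$ the investor learns $\varepsilon_i=s_is_{i+1}$. That is, $\cE_t$ is the completion of $\sigma(\varepsilon_i:2^{-i-1}\le t)$. She sees each reversal of the drift, but never its sign. The $\varepsilon_i$ are independent, so this filtration is right-continuous also at zero. The problem is regular.
\end{example}

\begin{theorem}[Nonexistence]\label{thm:counter}
In Example \ref{ex:trend}, $V_\cE(x)$ and $V_\cF(x)$ are finite. If $\alpha$ is large enough, there is no optimal control in $\cA_\cE$, although $(\pi,c)=(0,\rho)$ is an extremal.
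\end{theorem}

\begin{proof}
The control $(0,\rho)$ has constant consumption $x_*$. For this control $Y(t)=e^{-\rho t}\psi'(\log x_*)$, $p=Y/\rho$ and $q=k=0$. Since $E[\mu(t)\mid\cE_t]=0$, it is an extremal.

Let $\Gamma$ solve $d\Gamma=-\Gamma\mu\,dB$ with $\Gamma(0)=1$. For $u\in\cA_\cF$, the process $e^{-\rho t}\Gamma X+\int_0^te^{-\rho s}\Gamma C^uds$ is a nonnegative local martingale. Hence $E\int_0^\infty e^{-\rho t}\Gamma C^udt\le x$. Each negative moment of $\Gamma(t)$ is bounded in $t$. Since $\inf\RRA>0$, we have $U(C)\le K(1+C^\gamma)$ for some $\gamma\in(0,1)$. H\"older's inequality now bounds $E\int_0^\infty e^{-\rho t}U^+(C^u)dt$ uniformly in $u$. So both values are finite.

\emph{Step 1: a deterministic problem.} For $v\ge0$, put
\[
\Psi(z,a,v)=E\big[\psi(z+s_0a+B(v)-v/2)\big].
\]
For deterministic $w\in L^2_{\rm loc}$ and a deterministic consumption rate $c$, put
\begin{gather*}
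z(t)=\log(xm^c(t))+\rho t,\qquad a(t)=\alpha\int_0^{t\wedge1}w\,ds,\qquad v(t)=\int_0^tw^2ds,\\
j(w,c)=\int_0^\infty e^{-\rho t}\Psi(z(t),a(t),v(t))\,dt .
\end{gather*}
Let $\chi=s_0s_i$ on $I_i$, and $\chi=1$ after time $1$. Then $j(w,c)=J(\chi w,c)$, so $j^*:=\sup j\le V_\cF(x)<\infty$. Also $j(-w,c)=j(w,c)$.

The process $\chi$ is $\cE_\infty$-measurable, and $s_0$, $B$ and $\cE_\infty$ are independent. Conditioning on $\cE_\infty$ gives
\begin{equation}\label{eq:Jj}
J(\pi,c)=E[j(\chi\pi,c)]\qquad\text{for }(\pi,c)\in\cA_\cE .
\end{equation}

We need some estimates. It\^o's formula gives $\Psi_v=\frac12E[\psi''-\psi']$, evaluated at the same random argument. So \eqref{eq:psi} yields
\begin{equation}\label{eq:Psi}
-K\Psi_z\le\Psi_v<0,\qquad|\Psi_a|\le\min(1,b|a|)\,\Psi_z .
\end{equation}
By \eqref{eq:psi} and the independence of Brownian increments, $\Psi_z$ changes by at most a fixed factor when $a$ and $v$ change by at most one. Integrating $|\psi''|\le b\psi'$ gives $\psi'\le K(1+|\psi|)$. Therefore, whenever $j(w,c)>-\infty$,
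\begin{equation}\label{eq:Psiint}
\int_0^\infty e^{-\rho t}\Psi_z(z(t),a(t),v(t))dt<\infty .
\end{equation}
A perturbation of $w$ which is small in $L^2[0,1]$ changes $a$ and $v$ by uniformly small amounts. By dominated convergence, $j(\cdot,c)$ is continuous under such perturbations at every point where it is finite, and it can be differentiated under the integral sign.

\emph{Step 2: $V_\cE(x)=j^*$.} By \eqref{eq:Jj}, $V_\cE(x)\le j^*$. Let $j(w,c)>-\infty$, and put $w^n=w\mathbf 1_{(2^{-n},\infty)}$ and $\pi^n=s_0s_n\chi w^n$. On $I_i$ with $i<n$ we have $s_0s_n\chi=\varepsilon_i\cdots\varepsilon_{n-1}$, and after time $1$ we have $s_0s_n\chi=\varepsilon_0\cdots\varepsilon_{n-1}$. So $\pi^n$ is $\cE$-predictable, and $J(\pi^n,c)=j(w^n,c)\to j(w,c)$.

\emph{Step 3: investing pays.} By Jensen's inequality, $j(0,c)\le U(x_*)/\rho$ for all $c$. On the other hand, as $\epsilon\to0$,
\[
j(\epsilon\mathbf 1_{[0,1]},\rho)=\frac{U(x_*)}\rho+\frac{\epsilon^2}2\int_0^\infty e^{-\rho t}\Big[\alpha^2(t\wedge1)^2\psi''+(t\wedge1)(\psi''-\psi')\Big]dt+o(\epsilon^2),
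\]
with the derivatives taken at $\log x_*$. There $\psi''>0$, by \eqref{eq:psi}. Fix $\alpha$ so large that the integral is positive. Then
\begin{equation}\label{eq:gain}
j^*>\sup_cj(0,c).
\end{equation}

\emph{Step 4: a maximizer of $j$ has a strict sign near zero.} Suppose that $j(w,c)=j^*$. Along this pair, put
\[
\beta(t)=\int_t^\infty e^{-\rho s}\Psi_a\,ds,\qquad\kappa(t)=-2\int_t^\infty e^{-\rho s}\Psi_v\,ds>0.
\]
Both functions are continuous. Varying $w$ on $[0,1]$ gives $w=\alpha\beta/\kappa$ a.e. there. If $\beta(0)=0$, then by \eqref{eq:Psi}, for $t\le1$,
\[
|\beta(t)|\le b\int_0^t|a|\,\Psi_z\,ds,\qquad|a(t)|\le\frac{\alpha^2}{\kappa(1)}\int_0^t|\beta|\,ds .
\]
By \eqref{eq:Psiint} and Gronwall's lemma, $a$ vanishes on $[0,1]$, and hence everywhere. As $\Psi_v<0$, this gives $j(w,c)\le j(0,c)$, contrary to \eqref{eq:gain}. So $\beta(0)\ne0$, and $w$ has the sign of $\beta(0)$ a.e. on some interval $(0,t_0)$.

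\emph{Step 5: the sign cannot be chosen.} Suppose that $(\pi,c)\in\cA_\cE$ is optimal. By \eqref{eq:Jj} and Step 2, $(\chi\pi,c)$ maximizes $j$ almost surely. Put $\zeta_i=\sgn\int_{I_i}\pi\,dt$. By Step 4, $\zeta_is_i$ converges a.s. to a variable $\zeta$ with values $\pm1$.

Up to null sets, $\zeta_i$ is a function of $(\varepsilon_l)_{l\ge i}$. So $\zeta$ is a tail variable of the independent sequence $(s_i)$, and is a.s. constant. But $s_i$ is independent of $(\varepsilon_l)_{l\ge i}$. Hence $E[\zeta_is_i]=0$ for all $i$, and $E[\zeta]=0$. This is a contradiction.
\end{proof}

We can now identify the threshold. Below, ``every regular problem'' includes every subfiltration and every initial wealth.

\begin{theorem}[The risk aversion threshold]\label{thm:main}
Let $U$ be a $C^2$ function on $(0,\infty)$ with $U'>0$ and $0<\inf\RRA\le\sup\RRA<\infty$. The following are equivalent.
\begin{enumerate}
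\item[(i)] $\RRA(x)\ge1$ for all $x>0$.
\item[(ii)] Every regular problem with utility $U$ has an optimal control.
\item[(iii)] In every regular problem with utility $U$, every extremal is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Then (ii) follows from Lemma \ref{lem:mom} and Theorem \ref{thm:ex}, and (iii) is Theorem \ref{thm:suff}. If (i) fails, Theorem \ref{thm:counter} shows that (ii) and (iii) both fail.
\end{proof}

\section{Necessary Maximum Principle}

It remains to show that an optimal control is an extremal. We do not know in advance that the optimal control is bounded, or that its bounded perturbations have finite utility. We therefore move it only in the direction of simple controls. The resulting inequality supplies the entropy bound, and Lemma \ref{lem:id} then applies.

\begin{theorem}[Necessary maximum principle]\label{thm:nec}
In a regular problem with $\RRA\ge1$, every optimal control is an extremal. In particular, its adjoint equation has a solution which satisfies the transversality condition in \eqref{eq:adj}.
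\end{theorem}

\begin{proof}
Let $\hat u$ be optimal, $\hat y=\log C^{\hat u}$ and $Y=D\psi'(\hat y)$.

\emph{Step 1: a variational inequality.} Let $u\in\cA_\cE$ be simple and $y=\log C^u$. By Lemma \ref{lem:mom}, $J(u)$ and $J(\hat u)$ are finite. The logarithm of the consumption of $(1-\epsilon)\hat u+\epsilon u$ is at least $\hat y+\epsilon(y-\hat y)$. Hence
\[
E\int_0^\infty D\,\frac{\psi(\hat y+\epsilon(y-\hat y))-\psi(\hat y)}\epsilon\,dt\le0,\qquad0<\epsilon\le1.
\]
The integrand is integrable at $\epsilon=1$ and increases as $\epsilon\downarrow0$. By monotone convergence,
\begin{equation}\label{eq:VI}
E\int_0^\infty Y|y-\hat y|\,dt<\infty,\qquad E\int_0^\infty Y(y-\hat y)\,dt\le0.
\end{equation}

\emph{Step 2: the entropy bound.} Let $y^0=\log C^{u^0}$, so that $y^0\ge-K-c_0t$. By \eqref{eq:psi} and the concavity of $\psi$, we have $Y\le Ke^{-\rho t}e^{b\hat y^-}$.

On the set $\{y^0-\hat y\le1+c_0t\}$ we have $\hat y^-\le K+2c_0t$, and hence $Y\le Ke^{-\rho t/2}$. On its complement, both $1+t$ and $\hat y^-$ are at most $K(y^0-\hat y)$. So there
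\[
1+t+\log^+Y\le K(y^0-\hat y).
\]
The first part of \eqref{eq:VI}, with $u=u^0$, now gives $Y\in\cY$. This defines $(p,q,k)$, $F$ and $G$.

\emph{Step 3: the maximum conditions.} Write $\mathcal H(u)=F(c)+G(\pi)$. By \eqref{eq:VI} and Lemmas \ref{lem:mom} and \ref{lem:id},
\begin{equation}\label{eq:Hmax}
E\int_0^\infty\mathcal H(u)dt\le E\int_0^\infty\mathcal H(\hat u)dt
\end{equation}
for all simple $u\in\cA_\cE$. Since $\mathcal H(u^0)$ is integrable, so are $F(\hat c)$ and $G(\hat\pi)$.

Let $u\in\cA_\cE$ be arbitrary, and let $A_n=\{t+|\pi|+c\le n\}$. The controls
\[
u^n=u^0+(1-\tfrac1n)\mathbf 1_{A_n}(u-u^0)
\]
are simple and $\cE$-predictable. By concavity,
\[
\mathcal H(u^n)\ge\mathcal H(u^0)+(1-\tfrac1n)\mathbf 1_{A_n}\big(\mathcal H(u)-\mathcal H(u^0)\big).
\]
As $\mathcal H(u)^+$ is integrable, letting $n\to\infty$ extends \eqref{eq:Hmax} to $u$.

Now replace $\hat\pi$ by an $\cE$-predictable portfolio $\pi$ on the $\cE$-predictable set $\{\overline{G(\pi)}>\overline{G(\hat\pi)}\}$. By \eqref{eq:Hmax} this set is null, which is \eqref{eq:maxpi}. In the same way, $\overline Y\log\hat c-\overline p\,\hat c\ge\overline Y\log c-\overline p\,c$ a.e. for each rational constant $c>0$. This gives \eqref{eq:maxc}.
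\end{proof}

The problem is therefore dual to a family of logarithmic problems, each of which is solved by pointwise maximization. For $Y\in\cY$, put $\Lambda(Y)=\sup_{u\in\cA_\cE}E_Y[\log C^u]$, which is finite by Lemma \ref{lem:mom}. Lemma \ref{lem:id} and stability under pasting give
\[
\Lambda(Y)=E_Y\Big[\log x+\int_0^\cdot r\,ds\Big]+E\int_0^\infty\Big(\overline Y\log\frac{\overline Y}{\overline p}-\overline Y+\operatorname*{ess\,sup}_\pi\overline{G(\pi)}\Big)dt,
\]
where $\pi$ ranges over the $\cE$-predictable portfolios.

\begin{corollary}[Duality]
In a regular problem with $\RRA\ge1$,
\[
V_\cE(x)=\min_{Y\in\cY}\Big\{\Lambda(Y)+E\int_0^\infty\sup_{y\in\R}\big(D(t)U(e^y)-Y(t)y\big)dt\Big\}.
\]
The minimum is attained at $Y=DU'(\hat C)\hat C$, where $\hat C$ is an optimal consumption.
\end{corollary}

\begin{proof}
Taking $y=\log C^u$ shows that the expression in braces is at least $J(u)$ for every $u\in\cA_\cE$. An optimal control exists by Theorem \ref{thm:main}. By Theorem \ref{thm:nec}, the stated $Y$ belongs to $\cY$, and $\Lambda(Y)=E_Y[\log\hat C]$ by \eqref{eq:logopt}. The inner supremum is attained at $y=\log\hat C$, so the expression equals $V_\cE(x)$.
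\end{proof}

\begin{remark}[Power utility]
Consider a regular problem with $U(x)=x^\gamma/\gamma$, $\gamma<0$, no jumps and $\Pi=\R^d$. This is the partial information form of Example 5.4 in \cite{HOP}, with random coefficients. Conditions \eqref{eq:maxc} and \eqref{eq:maxpi} become
\begin{align*}
\hat c(t)&=\left(\frac{E[D(t)\hat X(t)^\gamma\mid\cE_t]}{E[p(t)\mid\cE_t]}\right)^{1/(1-\gamma)},\\
\hat\pi(t)&=E[p(t)\sigma(t)\sigma(t)^T\mid\cE_t]^{-1}\,E[p(t)\mu(t)+\sigma(t)q(t)\mid\cE_t].
\end{align*}
Together with the wealth equation and \eqref{eq:adj} for $Y=D(\hat c\hat X)^\gamma$, they form a fully coupled forward-backward system on $[0,\infty)$. By Theorems \ref{thm:ex}, \ref{thm:suff} and \ref{thm:nec}, for every subfiltration this system has exactly one solution with $(\hat\pi,\hat c)\in\cA_\cE$ and $Y\in\cY$, where $p$ has a true martingale part. That solution is the optimal control.
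\end{remark}

\begin{thebibliography}{99}

\bibitem{BO} F. Baghery and B. {\O}ksendal, A maximum principle for stochastic control with partial information, \emph{Stoch. Anal. Appl.} 25 (2007), 705--717.

\bibitem{BRB} E. Busseti, E. K. Ryu and S. Boyd, Risk-constrained Kelly gambling, \emph{J. Investing} 25 (2016), no. 3, 118--134.

\bibitem{CW} K. Chen and H. Y. Wong, Duality in optimal consumption--investment problems with alternative data, arXiv:2210.08422.

\bibitem{ChS} M. C. Christiansen and M. Steffensen, Around the life cycle: deterministic consumption-investment strategies, \emph{N. Am. Actuar. J.} 22 (2018), 491--507.

\bibitem{CS} D. Covello and M. Santacroce, Power utility maximization under partial information: some convergence results, \emph{Stochastic Process. Appl.} 120 (2010), 2016--2036.

\bibitem{CR} A. M. G. Cox and B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519.

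\bibitem{Cs} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, \emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem{CKT} C. Cuchiero, I. Klein and J. Teichmann, A fundamental theorem of asset pricing for continuous time large financial markets in a two filtration setting, \emph{Theory Probab. Appl.} 65 (2020), 388--404.

\bibitem{DO} G. Di Nunno and B. {\O}ksendal, Optimal portfolio, partial information and Malliavin calculus, \emph{Stochastics} 81 (2009), 303--322.

\bibitem{GK} T. Goll and J. Kallsen, A complete explicit solution to the log-optimal portfolio problem, \emph{Ann. Appl. Probab.} 13 (2003), 774--799.

\bibitem{HOP} S. Haadem, B. {\O}ksendal and F. Proske, Maximum principles for jump diffusion processes with infinite horizon, arXiv:1206.1719; \emph{Automatica} 49 (2013), 2267--2275.

\bibitem{Hal} H. Halkin, Necessary conditions for optimal control problems with infinite horizons, \emph{Econometrica} 42 (1974), 267--272.

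\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KK} I. Karatzas and C. Kardaras, The num\'eraire portfolio in semimartingale financial models, \emph{Finance Stoch.} 11 (2007), 447--493.

\bibitem{Ka} C. Kardaras, Num\'eraire-invariant preferences in financial modeling, \emph{Ann. Appl. Probab.} 20 (2010), 1697--1728.

\bibitem{KS} D. Kramkov and W. Schachermayer, The asymptotic elasticity of utility functions and optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 9 (1999), 904--950.

\bibitem{La} P. Lakner, Optimal trading strategy for an investor: the case of partial information, \emph{Stochastic Process. Appl.} 76 (1998), 77--97.

\bibitem{Mon} M. Monoyios, Duality for optimal consumption under no unbounded profit with bounded risk, arXiv:2006.04687.

\bibitem{Mos} O. Mostovyi, Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption, \emph{Finance Stoch.} 19 (2015), 135--159.

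\bibitem{OS} B. {\O}ksendal and A. Sulem, \emph{Applied Stochastic Control of Jump Diffusions}, 2nd ed., Springer, 2007.

\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.

\bibitem{WZ} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, arXiv:1712.08982.

\bibitem{Yor} M. Yor, Tsirel'son's equation in discrete time, \emph{Probab. Theory Related Fields} 91 (1992), 135--152.

\end{thebibliography}

\end{document}
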